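# How Full Is Low-Cost Full Fine-Tuning? Sharp Bounds on Moving versus Fixed Masks for Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective fine-tuning methods such as Think–Touch update only $M$ parameter groups per step. They rest on two hopes: that the touched groups cover most of the gradient energy, and that $T$ sparse steps add up to an update no small fixed mask could express. We show that on convex losses these hopes conflict, and we determine by how much.

First, consider a smooth convex loss, a step size at most the inverse smoothness, and any run that misses at most a fraction $\omega$ of the gradient energy. A fixed mask of $O(M\min\{T,\sqrt{T/\varepsilon}+\omega T/\varepsilon\})$ groups, chosen in hindsight, recovers all but an $\varepsilon$ fraction of the run's loss decrease. This is optimal for every $\omega$ when $M\ge4$, $\varepsilon$ is small and $T$ is large.

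Second, suppose every step covers a share $\rho$ of the energy. Then $O(M\log^2T/(\rho\varepsilon^2))$ groups reproduce the final weights to within $\varepsilon$ times the diameter of the trajectory. This too is optimal when $\rho,\varepsilon$ are small and $T$ is polynomially large in their inverses. Both results also hold with ranks in place of masks.

## 1. Introduction

Full fine-tuning (FT) is expensive in memory. Fixed masks (Sung et al., 2021) and LoRA (Hu et al., 2022) reduce the cost by restricting the *total* update. The Think–Touch paradigm (LC-FT, 2026) restricts only each *step*: a selector picks a few parameter groups, updates them, and may pick others next time.

LC-FT supports this design with two arguments. The first concerns speed: gradient energy is concentrated, so a good selector has high *coverage*, and coverage controls the convergence rate. The second concerns expressivity (its Appendix B.2.4): because the mask moves, the accumulated update can be dense. The two arguments are made separately. We therefore ask:

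*If a run has high coverage, how many groups did it need in total?*

Counting gives $MT$. The standard sparsification tool, Maurey's lemma, gives no better worst-case bound for the loss (Appendix A).

Our key insight is that a convex loss charges for turning its gradient. A lasting change of direction must be paid for by a drop in gradient energy or by energy that the selector leaves untouched. A run with high coverage therefore repeats itself, and a few of its steps can stand in for the rest.

Our contributions are as follows.

**(1) A square-root law for the loss.** For smooth convex losses, $O(\sqrt{T/\varepsilon}+\omega T/\varepsilon)$ reweighted steps of any run recover a $1-\varepsilon$ fraction of its loss decrease, where $\omega$ is the fraction of energy missed (Theorem 4.3). For $M\ge4$, small $\varepsilon$ and large $T$, no choice of fixed mask improves either term (Theorem 4.4).

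**(2) A logarithmic law for the weights.** On a convex loss, a selector that covers a share $\rho$ at each step moves essentially only $O(M\rho^{-1}\log^2T)$ groups (Theorem 5.1). For small $\rho$ and long runs this is sharp, including the squared logarithm (Theorem 5.2).

**(3) Consequences for ranks.** The same laws determine the worst-case LoRA rank needed to match a run of low-rank projected gradient steps (Corollary 6.1).

## 2. Preliminaries

**Runs.** The parameter $\theta$ is split into $G$ disjoint groups, and $\mathcal L$ is differentiable. At step $t$ an arbitrary selector picks a set $S_t$ of at most $M$ groups. With $P_S$ the projection onto the groups in $S$, put

$$F_t=-\nabla\mathcal L(\theta_t),\qquad v_t=P_{S_t}F_t,\qquad \xi_t=F_t-v_t,\qquad \theta_{t+1}=\theta_t+v_t .$$

The unit step is a normalization. A common step size is absorbed into $\mathcal L$. The groupwise steps $1/L_g$ of LC-FT are absorbed by rescaling group $g$ by $\sqrt{L_g}$. Norms are Euclidean after this rescaling.

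**Energy and coverage.** The total energy is $W_t=\|F_t\|^2=\|v_t\|^2+\|\xi_t\|^2$. For $M=1$, the coverage coefficient of LC-FT is

$$\alpha_t=G\,\mathbb E[\|v_t\|^2\mid\mathcal F_t]/W_t,$$

where $\mathcal F_t$ is the history before $S_t$ is drawn. Uniform selection has $\alpha_t=1$. A run of length $T$ *misses at most $\omega$* if

$$\sum_{t<T}\|\xi_t\|^2\le\omega\sum_{t<T}W_t .$$

**Assumption 2.1 (Convexity and descent).** $\mathcal L$ is convex, and every step satisfies $\mathcal L(\theta_{t+1})\le\mathcal L(\theta_t)-\frac12\|v_t\|^2$.

**Assumption 2.2 (Convexity and smoothness).** $\mathcal L$ is convex and $\nabla\mathcal L$ is $1$-Lipschitz.

Assumption 2.2 says that the step size is at most the inverse smoothness constant, and it implies Assumption 2.1. For $M=1$, the descent inequality already follows from the group smoothness assumed in LC-FT. That paper does not assume convexity, and we do not use its Polyak–Łojasiewicz condition.

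Throughout, $c>0$, $T_0$ and the constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 3. Problem Formulation: The Footprint of a Run

A fixed mask can be asked to match either the loss or the weights of a run.

**Definition 3.1 (Loss footprint).** Let $\Delta=\mathcal L(\theta_0)-\mathcal L(\theta_T)$. The footprint $K(\varepsilon)$ is the least $K$ such that some $\theta$ differing from $\theta_0$ in at most $K$ groups satisfies $\mathcal L(\theta)\le\mathcal L(\theta_T)+\varepsilon\Delta$.

**Definition 3.2 (Weight tail).** The tail $\sigma_K$ is the distance from $\theta_T-\theta_0$ to the set of vectors supported on at most $K$ groups. We compare it with the diameter $R=\max_{s,t\le T}\|\theta_s-\theta_t\|$.

Both definitions measure expressivity, so the mask may be chosen in hindsight.

## 4. Replay: A Square-Root Law for the Loss

### 4.1. Intuitive Insights

Cut a run into blocks of $n$ steps, and replace each block by $n$ copies of one of its steps, chosen at random. This is unbiased. Convexity bounds the variance of a block by roughly $n^2$ times its drop in energy, plus $n$ times its missed energy.

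The drops telescope. If $W_t$ is of order one, the total variance is about $n^2+n\omega T$, while the loss decrease is about $T$. We can therefore afford $n\approx\min\{\sqrt{\varepsilon T},\varepsilon/\omega\}$. The actual construction starts with shorter blocks, because the energy may be much larger early in the run.

### 4.2. The Replay Construction

**Definition 4.1 (Replay).** Given $T$, $\varepsilon\in(0,1)$ and $\omega\in[0,1]$, let $q=\lceil240/\varepsilon\rceil$. Partition $\{0,\dots,T-1\}$ into consecutive blocks as follows.

If $T\le q$ or $\omega q>1$, use singletons. Otherwise let $H\ge0$ be the largest integer with

$$2^H\le\min\{\sqrt{T/q},\ 1/(\omega q)\},$$

where $1/0=\infty$. For $0\le i<H$, *stage $i$* consists of $q2^i$ blocks of length $2^i$. Stage $H$ covers the remaining steps with blocks of length $2^H$, the last possibly shorter.

Draw a uniform time $t_I$ from each block $I$, independently, and output

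$$\hat\theta=\theta_0+\sum_I|I|\,v_{t_I}.$$

The sampled times depend on neither the loss nor the selector, so they can be drawn before training.

### 4.3. Theoretical Analysis

The first result makes the cost of turning precise.

**Lemma 4.2 (Turning inequality).** Under Assumption 2.2, every run satisfies, for all $s<t$,

$$\sum_{u=s+1}^t\|F_u-F_s\|^2\le\sum_{u=s+1}^t\Big(2(W_s-W_u)+4\|\xi_{u-1}\|^2\Big).$$

**Theorem 4.3 (Upper bound).** Under Assumption 2.2, consider any run of length $T$ that misses at most $\omega$. Replay uses at most $\min\{T,\,3\sqrt{qT}+2\omega qT\}$ steps and satisfies

$$\mathbb E\,\mathcal L(\hat\theta)\le\mathcal L(\theta_T)+\varepsilon\Delta .$$

In particular,

$$K(\varepsilon)=O\Big(M\min\Big\{T,\ \sqrt{T/\varepsilon}+\omega T/\varepsilon\Big\}\Big).$$

Replay only reweights existing steps. The next theorem shows that, in the worst case, choosing the mask freely and optimizing exactly within it gains only a constant.

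**Theorem 4.4 (Matching lower bound).** Let $M\ge4$, $0<\varepsilon\le1/80$, $\omega\in[0,1]$ and $T\ge T_0$. For a suitable number of scalar groups, there are a loss satisfying Assumption 2.2 and a run of length at most $T$ such that $\|\xi_t\|^2\le\omega W_t$ at every step and

$$K(\varepsilon)\ge cM\min\Big\{T,\ \sqrt{T/\varepsilon}+\omega T/\varepsilon\Big\}.$$

For $\omega=0$, the run coincides with FT and with the greedy oracle that touches the $M$ most energetic groups.

**Remark 4.5 (What a moving mask is worth).** Fix a small $\varepsilon$. At perfect coverage, a moving mask of size $M$ is worth a fixed mask of size $\Theta(M\sqrt T)$ in the worst case. This remains true up to $\omega\approx T^{-1/2}$. Beyond that point its worth is $\Theta(M\omega T)$, so all further expressivity comes from energy the selector fails to cover.

## 5. Coverage versus Spread: A Logarithmic Law for the Weights

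Theorem 4.3 is informative only when nearly all the energy is covered. The weights are constrained at every level of coverage.

**Theorem 5.1 (Upper bound).** Under Assumption 2.1, suppose a possibly randomized selector satisfies $\mathbb E[\|v_t\|^2\mid\mathcal F_t]\ge\rho W_t$ at every step, where $\rho>0$. Then, for every integer $k\ge1$,

$$\mathbb E\,\sigma_{kM}\le\frac{5+8\log_2T}{\sqrt{\rho k}}\;\mathbb E R .$$

Thus, for $T\ge2$, $O(M\log^2T/(\rho\varepsilon^2))$ groups give relative error $\varepsilon$.

The proof is a short path-length estimate followed by Maurey's lemma. The harder fact is that this argument loses nothing.

**Theorem 5.2 (Matching lower bound).** Let $M\ge1$, $0<\rho\le1/121$, $0<\varepsilon\le1/21$ and $T\ge\max\{T_0,(\rho\varepsilon^2)^{-3}\}$. For a suitable number of scalar groups, there are a loss satisfying Assumption 2.2 and a deterministic run of length at most $T$ such that $\|v_t\|^2\ge\rho W_t$ at every step and

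$$\sigma_K>\varepsilon R\qquad\text{for all }K\le\frac{cM\log^2T}{\rho\varepsilon^2}.$$

Call a selector *$\varepsilon$-spread* on a loss if $\mathbb E\,\sigma_{\lfloor G/6\rfloor}\ge\varepsilon\,\mathbb ER>0$. This says that no sixth of the groups accounts for its update.

**Corollary 5.3 (Spread limits coverage).** Let $M=1$ and $G\ge6$, and let Assumption 2.1 hold. An $\varepsilon$-spread selector with $\alpha_t\ge\alpha$ at every step has

$$\alpha\le12(5+8\log_2T)^2/\varepsilon^2 .$$

For $\varepsilon\le1/21$ and $T\ge\max\{T_0,(121/\varepsilon^2)^3\}$, this order is attained for a suitable $G$ by a run of length at most $T$.

Theorem 4.10 of LC-FT guarantees a rate $\alpha$ times its rate for uniform selection. On a convex loss, this guaranteed gain can be much larger than $\log^2T$ only if the update is concentrated on a minority of the groups.

**Remark 5.4 (Convexity is needed).** Let $\psi(x)=3x^2-2x^3$ and

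$$\mathcal L(x_1,\dots,x_T)=\sum_{j=1}^T\big(\tfrac12x_j^2-\psi(x_{j-1})x_j\big),\qquad x_0:=1 .$$

At the point with $t$ leading ones and zeros elsewhere, the negative gradient is the $(t+1)$-st unit vector. The greedy run from $0$ thus has perfect coverage and lowers the loss by $\frac12$ per step. Its update is nevertheless flat over $T$ groups, so Theorem 5.1 fails without convexity.

## 6. From Masks to Ranks

Let the parameter be a matrix with the Frobenius norm. Let $v_t=\Pi_tF_t$, where $\Pi_t$ is an orthogonal projector of rank at most $M$. This is the plain gradient version of GaLore (Zhao et al., 2024). In Definitions 3.1 and 3.2, replace the number of groups by the rank of the update.

**Corollary 6.1.** Theorems 4.3, 4.4, 5.1 and 5.2 hold for ranks, under the same assumptions and parameter restrictions.

For example, suppose Assumption 2.2 holds and every gradient of a $T$-step FT run has rank at most $M$. Then an update of rank $O(M\sqrt{T/\varepsilon})$ recovers a $1-\varepsilon$ fraction of FT's loss decrease.

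## 7. Conclusion

On smooth convex losses, coverage and expressivity compete. At fixed small accuracy, matching the loss of a selective run takes $\Theta(M(\sqrt T+\omega T))$ groups in the worst case. Matching its weights takes $\Theta(M\rho^{-1}\log^2T)$ groups. Both statements hold in the parameter ranges given above.

These results concern exact gradient steps, and they do not identify the mask before training. We make no claim about nonconvex language-model losses, and we have not optimized constants. The lower bounds $\omega T/\varepsilon$ and $\log^2T$ use specially designed selectors. We leave open whether the greedy oracle attains them.

## A. Related Work

**Selective updates.** Nutini et al. (2015) analyze the speed of greedy coordinate selection. LC-FT extends rate bounds to arbitrary selectors through coverage, and compares empirically with the fixed masks of Sung et al. (2021). We know of no earlier bound relating coverage to the size of an equivalent fixed mask.

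**Sparse approximation.** Maurey's sampling argument (Pisier, 1981) approximates a sum of vectors of total length $P$ by $k$ rescaled terms, with squared error $P^2/k$. Shalev-Shwartz et al. (2010) develop the resulting trade-off between sparsity and loss, with lower bounds. A run only guarantees $P^2\le2T\Delta$, so this route needs $k=T/\varepsilon$ and saves nothing. Stratified sampling as a refinement of Maurey's argument appears in Makovoz (1996). Our addition is that convexity and coverage make blocks of time into good strata.

**Geometry of training trajectories.** Low-dimensional structure has been proved for linear regression (Mao et al., 2025), for deep linear models (Yaras et al., 2024), and under Hessian regularity and spectral-gap assumptions (Jaiswal et al., 2024). Our bounds allow any smooth convex loss and any selector. Gupta et al. (2021) bound the path length of gradient descent in terms of conditioning or dimension, whereas Appendix D.1 uses horizon and coverage. The long bounded path in Appendix D.2 is similar in spirit to the "eels" of Daniilidis et al. (2019).

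**Convex interpolation.** Lemma 4.2 sums the standard smooth convex inequalities around a cycle. Lemma C.1 is the interpolation theorem of Taylor et al. (2017), in an explicit form like that of Drori (2017).

## B. Analysis of Replay

### B.1. Proof of Lemma 4.2

A convex function with $1$-Lipschitz gradient satisfies

$$\mathcal L(\theta_t)\ge\mathcal L(\theta_s)-\langle F_s,\theta_t-\theta_s\rangle+\tfrac12\|F_t-F_s\|^2 .$$

With $p_t=\theta_t+F_t$ and $\phi_t=\mathcal L(\theta_t)-W_t/2$, this rearranges to

$$\phi_t\ge\phi_s-\langle F_s,p_t-p_s\rangle\qquad\text{for all }s,t. \tag{1}$$

In particular $\phi_{u-1}-\phi_u\ge\langle F_u,p_u-p_{u-1}\rangle$. Sum this over $s<u\le t$ and compare with (1). Since $p_u-p_{u-1}=F_u-\xi_{u-1}$, we get

$$\sum_{u=s+1}^t\langle F_s-F_u,\;F_u-\xi_{u-1}\rangle\ge0 .$$

The lemma follows from

$$2\langle F_s-F_u,F_u\rangle=W_s-W_u-\|F_s-F_u\|^2$$

and $-2\langle F_s-F_u,\xi_{u-1}\rangle\le\frac12\|F_s-F_u\|^2+2\|\xi_{u-1}\|^2$. ∎

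### B.2. Proof of Theorem 4.3

*Proof sketch.* The energy of a selective run need not be monotone. We therefore compare each block with the lowest-energy gradient of the preceding block, and telescope the minima.

If $T\le q$ or $\omega q>1$, then $\hat\theta=\theta_T$ and the claimed count holds. Assume otherwise, so that $\omega\le1/q\le1/2$.

**Step 1 (number of blocks).** The stages before $H$ use $q(4^H-1)/3<T$ steps. By maximality of $H$, the number of blocks is at most

$$q(2^H-1)+T/2^H+1\le\sqrt{qT}+2\max\{\sqrt{qT},\ \omega qT\}.$$

**Step 2 (one block).** We have $\mathbb E\hat\theta=\theta_T$ and $\mathbb E\|\hat\theta-\theta_T\|^2=\sum_IV(I)$, where

$$V(I)=|I|\min_x\sum_{u\in I}\|v_u-x\|^2 .$$

For the analysis, pad the last block to full length with FT steps. This adds no missed energy and cannot decrease its $V$.

Write $\underline W(I)=\min_{u\in I}W_u$ and $E(I)=\sum_{u\in I}\|\xi_u\|^2$. Let $I'$ be the block preceding $I$, and let $n=|I|$. Choose $s\in I'$ with $W_s=\underline W(I')$, and apply Lemma 4.2 with $t=\max I$. The terms $W_s-W_u$ with $u\in I'$ are nonpositive, so

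$$\sum_{u\in I}\|F_u-F_s\|^2\le2n\big(\underline W(I')-\underline W(I)\big)+4\big(E(I')+E(I)\big). \tag{2}$$

Taking $x=F_s$ and using $\|v_u-F_s\|^2\le2\|F_u-F_s\|^2+2\|\xi_u\|^2$ gives

$$V(I)\le4n^2\big(\underline W(I')-\underline W(I)\big)+10n\big(E(I')+E(I)\big). \tag{3}$$

The left side of (2) is nonnegative, so we also have

$$\underline W(I)\le\underline W(I')+\tfrac2n\big(E(I')+E(I)\big). \tag{4}$$

**Step 3 (one stage).** Let $\mathcal W_i$ and $E_i$ be the total and missed energy of stage $i$. Let $\mu_i$ be the value of $\underline W$ on its last block. Stage $0$ has zero variance. For $i\ge1$, summing (3) bounds the variance of stage $i$ by

$$4^{i+1}\mu_{i-1}+10\cdot2^i(E_{i-1}+2E_i).$$

A stage $i<H$ has $q4^i$ steps, so one of them has energy at most $\mathcal W_i/(q4^i)$. Chaining (4) from its block to the last block of the stage gives

$$\mu_i\le\frac{\mathcal W_i}{q4^i}+\frac{4E_i}{2^i}.$$

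**Step 4 (conclusion).** Put $\mathcal W=\sum_{t<T}W_t$. Summing over stages and using $2^H\omega\le1/q$,

$$\mathbb E\|\hat\theta-\theta_T\|^2\le\frac{16\mathcal W}q+104\sum_{i\le H}2^iE_i\le\frac{120\,\mathcal W}q .$$

Since $\omega\le1/2$, descent gives $\mathcal W\le2\sum_{t<T}\|v_t\|^2\le4\Delta$. Smoothness and unbiasedness now give

$$\mathbb E\,\mathcal L(\hat\theta)-\mathcal L(\theta_T)\le\tfrac12\mathbb E\|\hat\theta-\theta_T\|^2\le240\Delta/q\le\varepsilon\Delta .$$

Some realization meets this bound, and each sampled step involves at most $M$ groups. ∎

## C. Proof of Theorem 4.4

*Proof sketch.* We prescribe a run in $N$ phases, each of which moves its own fresh groups. We then interpolate it by a loss that penalizes distance from the run. In the first instance, a drop in energy pays for each change of phase. In the second, missed energy pays for it.

### C.1. Two lemmas

**Lemma C.1 (Interpolation).** Let finitely many triples $(p_t,F_t,\phi_t)$ satisfy (1), and define

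$$\mathcal L(\theta)=\min_{\lambda\ge0,\ \sum_t\lambda_t=1}\Big\{\sum_t\lambda_t\phi_t+\tfrac12\Big\|\theta-\sum_t\lambda_tp_t\Big\|^2\Big\}. \tag{5}$$

Then $\mathcal L$ satisfies Assumption 2.2. At $\theta_t=p_t-F_t$ it has gradient $-F_t$ and value $\phi_t+\frac12\|F_t\|^2$.

*Proof.* $\mathcal L$ is the Moreau envelope of the closed convex function

$$\Phi(p)=\min\Big\{\sum_t\lambda_t\phi_t:\ \sum_t\lambda_tp_t=p\Big\},$$

where $\lambda$ ranges over probability vectors. By (1), $\Phi(p_t)=\phi_t$ and $-F_t\in\partial\Phi(p_t)$. Hence $p_t$ is the proximal point of $\theta_t$, which gives the value and the gradient. ∎

Below, groups are scalar, $m=M-3$, and $y_0,y_1,\dots$ are the unit-norm indicator vectors of disjoint sets of $m$ groups. A run starts at $\theta_0=0$ and has $T'=Nn$ steps, with $N$ even. *Phase $j$* consists of the steps $(j-1)n\le t<jn$. The loss is (5), built from the indices $t<T'$ with $p_t=\theta_t+F_t$.

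**Lemma C.2 (Mask barrier).** Let $T'>40$ and $\varepsilon\le1/80$, and suppose $1\le\|v_t\|^2\le W_t\le5$ for all $t<T'$. Suppose that, for $1\le j\le N$, the restriction of $p_t$ to the support of $y_j$ is a nonnegative multiple of $y_j$, and that this multiple is at least $A>0$ when $t\ge jn$. If

$$NA^2\ge160\varepsilon T'+96,$$

then $K(\varepsilon)>Nm/4$.

*Proof.* Convexity gives $\Delta\le\sum_t\|v_t\|^2\le5T'$. Descent gives

$$\phi_t\ge\mathcal L(\theta_{T'})+(T'-t)/2-5/2 .$$

Let $\theta$ have at most $Nm/4$ nonzero coordinates, and let $\lambda$ attain the minimum in (5).

If $\lambda$ puts mass at least $1/2$ on $t<T'/2$, then

$$\mathcal L(\theta)-\mathcal L(\theta_{T'})\ge T'/8-5/2>5\varepsilon T' .$$

Otherwise $\sum_t\lambda_tp_t$ has $Nm/2$ coordinates of size at least $A/(2\sqrt m)$, and $\theta$ vanishes on at least half of them. Then

$$\mathcal L(\theta)-\mathcal L(\theta_{T'})\ge NA^2/32-5/2>5\varepsilon T' .$$

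In both cases the excess is larger than $\varepsilon\Delta$. ∎

Each instance below chooses some $n\le T/2$ and sets $N=2\lfloor T/(2n)\rfloor$, so that $T/2\le T'\le T$. Since $m\ge M/4$, Lemma C.2 will give

$$K(\varepsilon)>MT/(32n). \tag{6}$$

### C.2. Perfect coverage

Let $e$ be one more coordinate vector. In phase $j$, prescribe

$$F_t=c_je+N^{-1/2}y_j,\qquad c_j=2-j/N,$$

and touch all $m+1$ groups on which this is nonzero. Then $\xi_t=0$, $1\le W_t\le5$ and $p_t=\theta_{t+1}$. Set $\phi_t=-\sum_{u\le t}W_u$.

For $t>s$, (1) follows if $\langle F_s,F_u\rangle\ge W_u$ for all $u>s$. This is an equality within a phase. For phases $i<j$ it reads $c_ic_j\ge c_j^2+1/N$, which holds because $c_i-c_j\ge1/N$ and $c_j\ge1$.

For $t<s$, (1) follows from $\langle F_s,F_u\rangle\le W_u$ for $u\le s$, which holds because $W$ is nonincreasing.

Lemma C.2 applies with $A=n/\sqrt N$ and $n=\lceil\sqrt{160\varepsilon T+96}\,\rceil$. For $T\ge T_0$ we have $n\le T/2$, and (6) gives

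$$K(\varepsilon)=\Omega\big(M\min\{T,\sqrt{T/\varepsilon}\}\big).$$

This proves the theorem unless $\varepsilon T\ge1$ and $\omega T/\varepsilon\ge\sqrt{T/\varepsilon}$. We now assume both.

### C.3. Imperfect coverage

**Step 1 (the run).** Take five further coordinate vectors $e,a_+,a_-,b_+,b_-$. Put $\chi_j=(-1)^j$, $\tau=\sqrt{\omega/740}$, and

$$z=a_+-a_-+b_+-b_-,\qquad f=2(a_++a_-)+19(b_++b_-),$$

$$\nu_j=\chi_jz+2y_{j-1}-y_j-y_{j+1}.$$

Then $\|\nu_j\|^2=10$ and $\|f-\nu_j\|^2=740$. In phase $j$, prescribe

$$F_t=e+\tau(f-\nu_j).$$

Each step of phase $j$ touches $e$, $a_{\chi_j}$ and the support of $y_j$. It moves by $1$, $\tau$ and $\tau$ along these three vectors. The last step of the phase also touches $b_{-\chi_j}$, which moves by $20\tau$.

At most $M$ groups are touched per step. Moreover $W_t=1+\omega$, $\|v_t\|^2\ge1$ and $\|\xi_t\|^2\le\omega$.

**Step 2 (each phase lies on a face).** Assume $n\ge20$, and put $\zeta=(20-n)/2$. Define

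$$Z=\langle z,\theta\rangle/\tau+\chi_1\zeta,\qquad Y_l=\langle y_l,\theta\rangle/\tau\quad(l\ge1),\qquad Y_0=n .$$

By induction, at the start of step $r\in\{0,\dots,n-1\}$ of phase $i$,

$$\chi_iZ=\zeta+r,\qquad Y_l=n\ \ (l<i),\qquad Y_i=r,\qquad Y_l=0\ \ (l>i).$$

The passage to the next phase uses $\zeta+n-20=-\zeta$. Along the run, $\langle\nu_j,\theta\rangle/\tau$ differs by a constant from

$$\ell_j=\chi_jZ-\zeta+2(Y_{j-1}-n)-Y_j-Y_{j+1}.$$

Direct substitution gives its values:

| Current phase | Value of $\ell_j$ |
|---|---|
| $i=j$ | $0$ |
| $i=j+1$ | $-20-2r$ |
| $i=j-1$ | $r-n-20$ |
| any other $i$ | at most $n-2n$ |

Thus $\ell_j=0$ in phase $j$, and $\ell_j\le-20$ in every other phase.

**Step 3 (interpolation).** Set $\phi_t=-\langle e+\tau f,p_t\rangle$. For $s$ in phase $j$ and $t$ in phase $i$, condition (1) is equivalent to $\langle\nu_j,p_t-p_s\rangle\le0$. We have

$$\langle\nu_j,p_t-p_s\rangle=\tau\big(\ell_j(\theta_t)+\langle\nu_j,\nu_j-\nu_i\rangle\big).$$

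This is zero when $i=j$. Otherwise it is at most $\tau(-20+20)=0$.

**Step 4 (the footprint).** For $1\le j\le N$, the coefficient of $y_j$ in $p_t$ is nonnegative. After phase $j$ it is at least $\tau(n-2)$. We may therefore take $A=\tau n/2$, which gives $NA^2\ge\tau^2nT/8$. Choose

$$n=\max\{20,\lceil2048\,\varepsilon/\tau^2\rceil\}=O(1+\varepsilon/\omega).$$

Then $NA^2\ge256\varepsilon T\ge160\varepsilon T'+96$. Also $\varepsilon/\omega\le\sqrt{\varepsilon T}$, so $n\le T/2$ for $T\ge T_0$. By (6),

$$K(\varepsilon)=\Omega\big(M\min\{T,\ \omega T/\varepsilon\}\big).$$

This completes the proof of Theorem 4.4. ∎

## D. Proofs for Sections 5 and 6

### D.1. Proof of Theorem 5.1

Write $a_t=\|v_t\|$ and $b_t=\|F_t\|$, and omit the steps with $b_t=0$.

**Step 1 (a pathwise estimate).** Descent and convexity give

$$\sum_{t\le u<T}a_u^2\le2\big(\mathcal L(\theta_t)-\mathcal L(\theta_T)\big)\le2Rb_t .$$

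Fix $\lambda>0$ and apply this at the first $t$ with $b_t\in(\lambda/2,\lambda]$. It shows that all steps with $b_u$ in this interval together contribute at most $4R$ to $\sum_ua_u^2/b_u$.

Since $a_u\le\min\{b_u,R\}$, a step with $b_u\le R/T$ or $b_u>RT$ contributes at most $R/T$. The range $(R/T,RT]$ is covered by $\lceil2\log_2T\rceil$ dyadic intervals. Hence

$$\sum_ta_t^2/b_t\le(5+8\log_2T)R .$$

**Step 2 (path length).** The coverage assumption gives

$$\mathbb E[a_t\mid\mathcal F_t]\le\mathbb E[a_t^2\mid\mathcal F_t]^{1/2}\le\rho^{-1/2}\,\mathbb E[a_t^2/b_t\mid\mathcal F_t].$$

So $P=\sum_ta_t$ satisfies $\mathbb EP\le\rho^{-1/2}(5+8\log_2T)\,\mathbb ER$.

**Step 3 (Maurey's argument).** Fix a run with $P>0$. Sample $k$ times independently with probabilities $a_t/P$, and average the vectors $Pv_t/a_t$. The average is supported on at most $kM$ groups, has mean $\theta_T-\theta_0$, and has variance at most $P^2/k$. Therefore $\sigma_{kM}\le P/\sqrt k$, which also holds when $P=0$. Take expectations. ∎

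### D.2. Proof of Theorem 5.2

*Proof sketch.* We build an axis-parallel path with $J\asymp\log T$ epochs. In each epoch, two auxiliary coordinates advance alternately and release many fresh coordinates, one at a time. The auxiliary coordinates are later returned to zero, which keeps the diameter bounded. A maximum of affine functions makes every leg a good descent direction, and smoothing turns the path into a run.

We first take $M=1$. Set

$$J=\lfloor(\ln T)/40\rfloor,\quad N=\lfloor J/(201\varepsilon^2)\rfloor,\quad m=\lfloor1/(121\rho)\rfloor,\quad\delta=1/N,\quad\gamma=1/80 .$$

For $T\ge T_0$ we have $J\ge1$, $N\ge2J$ and $m\ge1$.

**Step 1 (the path).** The variables are $a_i,b_i$ for $0\le i\le J$, and $y_{i,j}$ for $1\le i\le J$, $1\le j\le N$. Write $u_i=a_i+b_i$, and use the constants $u_{-1}=0$, $y_{i,0}=\delta$ and $y_{i,N+1}=0$.

Start with $a_0=b_0=2$ and all other variables zero. Epoch $i=1,\dots,J$ has two parts.

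- *Work.* For $j=1,\dots,N$, raise $a_i$ (if $j$ is even) or $b_i$ (if $j$ is odd) until $(-1)^j(a_i-b_i)=2\delta$. Then raise $y_{i,j}$ from $0$ to $\delta$.
- *Reset* (only if $i<J$). Lower $a_{i-1}$ to zero, and then $b_{i-1}$.

Along the path, $a_i,b_i\in[0,2]$. The work of epoch $i$ ends with $u_i=4-2\delta\ge3$.

**Step 2 (the affine pieces).** For $1\le i\le J$ and $1\le j\le N$, define

$$\ell_{i,j}=(-1)^j(a_i-b_i)+2(y_{i,j-1}-\delta)-y_{i,j}-y_{i,j+1},$$

$$A_{i,j}=\gamma^i\big(5u_{i-1}+5u_{i-2}-2u_i+\ell_{i,j}\big),\qquad\Phi=\max\{0,\ \max_{i,j}A_{i,j}\}.$$

Call $i$ the *level* of $A_{i,j}$. We have $\|\nabla A_{i,j}\|\le11\gamma^i<1$. Along the path,

$$\gamma^i(5u_{i-1}-14)\le A_{i,j}\le5\gamma^i(u_{i-1}+u_{i-2})\le\gamma^{i-1}/2. \tag{7}$$

Call a piece of $\Phi$ *nearly active* at a point if its value exceeds $\Phi-\eta$, where $\eta=\gamma^J\delta$.

*Claim.* At every point of every leg, the zero piece is not nearly active. Every nearly active piece, of level $l$ say, has derivative at most $-\gamma^l$ in the direction of the leg.

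During the work of epoch $i$, we have $u_{i-1}\ge3$ and $u_l=0$ for $l\le i-2$. By (7), pieces of level $i$ are at least $\gamma^i$, lower levels are at most $0$, and higher levels are at most $\gamma^i/2$. Only level $i$ can therefore be nearly active. Its derivatives in $a_i$ and $b_i$ are at most $-\gamma^i$.

While $y_{i,j}$ rises, $\ell_{i,j}\ge\delta$. For $j'\ne j$, we have $\ell_{i,j'}=0$ if $j'$ and $j$ have the same parity, and $\ell_{i,j'}\le-2\delta$ otherwise. So only $A_{i,j}$ is nearly active, and its derivative in $y_{i,j}$ is $-\gamma^i$.

During the reset of epoch $i$, we have $u_i\ge3$. By (7), level $i+1$ is at least $\gamma^{i+1}$, higher levels are at most half of that, and levels below $i$ are at most $0$. Only the levels $l\in\{i,i+1\}$ can be nearly active. Both have derivative $5\gamma^l$ in the two variables being lowered. This proves the claim.

**Step 3 (splitting coordinates).** Write each variable as $m^{-1/2}$ times the sum of $m$ scalar groups, initially equal. This gives

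$$G=m(JN+2J+2)\le3mJN$$

groups. Replace each leg by $m$ legs that move these groups in turn by equal amounts. Gradient norms are unchanged, and derivatives along legs are divided by $\sqrt m$.

By the claim, on a leg with unit direction $d$, every convex combination $g$ of gradients of nearly active pieces satisfies

$$-\langle g,d\rangle\ge m^{-1/2}\max\{\gamma^J,\ \|g\|/11\}. \tag{8}$$

**Step 4 (smoothing and discretization).** Let $h=\eta/(5\sqrt G)$ and

$$\mathcal L(\theta)=\min_p\{h\Phi(p)+\tfrac12\|\theta-p\|^2\}.$$

This loss satisfies Assumption 2.2. At the minimizing $p$ we have $\nabla\mathcal L(\theta)=\theta-p\in h\,\partial\Phi(p)$, and this vector has norm at most $h$.

Start at the beginning of the path and process the legs in order. On each leg, touch its coordinate until that coordinate reaches or passes its final value on the leg.

We show by induction that each iterate is within $h$, in every coordinate, of a point $x$ of the current leg. If this holds, then $\|p-x\|\le2h\sqrt G$. All pieces are $1$-Lipschitz, so a piece active at $p$ is within $4h\sqrt G<\eta$ of the maximum at $x$. Hence (8) applies to $g=\nabla\mathcal L(\theta)/h$. The step moves forward by an amount between $h\gamma^J/\sqrt m$ and $h$, which continues the induction.

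Inequality (8) also gives $\|v_t\|^2\ge W_t/(121m)\ge\rho W_t$.

The path has length at most $9J\sqrt m$, and each leg has length at least $h$. The number of steps is therefore at most

$$\frac{27Jm}{h\gamma^J}=O\big((mJN)^{3/2}\,6400^J\big)=O\big(J^3\,T^{1/2}\,T^{0.22}\big),$$

where we used $(\rho\varepsilon^2)^{-3}\le T$. This is at most $T$ for $T\ge T_0$.

**Step 5 (the tail).** At any point of the path, at most two pairs $(a_i,b_i)$ are nonzero. The squared norm of the point is thus at most $16+J/N\le17$. Every iterate has norm at most $5$, so $R\le10$.

Each of the $mJN$ groups representing the variables $y_{i,j}$ has moved by at least $\delta/\sqrt m$. For $K\le mJN/2$,

$$\sigma_K^2\ge\frac J{2N}>100\varepsilon^2\ge\varepsilon^2R^2 .$$

Finally, $mJN=\Omega(\log^2T/(\rho\varepsilon^2))$.

For general $M$, write each coordinate as the normalized sum of $M$ groups that start equal and are always touched together. This reproduces the run isometrically and multiplies the count by $M$. ∎

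### D.3. Proofs of the corollaries

**Corollary 5.3.** Apply Theorem 5.1 with $\rho=\alpha/G$ and $k=\lfloor G/6\rfloor\ge G/12$. For attainment, use Appendix D.2 with $\rho=1/121$, so that $m=1$. Then $G/6\le JN/2$, so the run is $\varepsilon$-spread. Its coverage satisfies $\alpha_t\ge G/121=\Omega(\log^2T/\varepsilon^2)$. ∎

**Corollary 6.1.** The upper bounds use only two properties of masks: $v_t\perp\xi_t$, and a combination of $k$ steps has size at most $kM$. Both hold for ranks.

For the lower bounds, place each hard run on the diagonal of a square matrix $X$. Add half the squared norm of the off-diagonal part to the loss, and let $\Pi_t$ project onto the touched rows. The run and Assumption 2.2 are preserved.

By the Eckart–Young theorem, a best rank-$K$ approximation of a diagonal matrix keeps its $K$ entries of largest magnitude. So $\sigma_K$ is unchanged. In (5), the distance term becomes $\frac12\|X-\mathrm{Diag}(\sum_t\lambda_tp_t)\|_F^2$. Applying Eckart–Young for each $\lambda$ shows that the best loss at rank $K$ equals the best loss on $K$ groups. So $K(\varepsilon)$ is unchanged as well. ∎
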